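# Higher-Order Accuracy of Empirical Likelihood for Nonparametric Additive Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Otsu (2011) proved a Wilks theorem for one component of an additive model and left its higher-order accuracy open. We study this question for a fixed number of covariates whose density is bounded above and away from zero. The component of interest has Hölder smoothness $s$, the others have smoothness $\beta$, and the bandwidth satisfies $n^{-1+\epsilon}\le h\le n^{-1/(2s+1)}$. In mean regression, the errors have all moments.

For the identity link, we construct a grouped, calibrated and slightly randomized empirical likelihood ratio whose Kolmogorov distance from $\chi^2_1$ is $O(nh\{h^{2s}+n^{-2\beta(1-\epsilon)}\})$. When this bound tends to zero, the resulting interval is first-order equivalent to the oracle interval. Apart from the $\epsilon$ in the exponent, no confidence set with this equivalence has a worst-case coverage error of smaller order. In contrast, Otsu's statistic can have coverage error of exact order $h$. For known links and for quantile regression with $\beta=s$, we obtain the error $O(nh^{2s+1}+(nh)^{-A})$ for any $A<r-1$, where $r\ge2$ is the smoothness of the link or of the conditional distribution function.

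## 1 Introduction

One component of an additive regression function can be estimated, to first order, as well as by an oracle who knows the other components. Otsu (2011) carried this property over to empirical likelihood. He inserted a series estimator of the other components into a local estimating equation and showed that the likelihood ratio converges to $\chi_1^2$. His theorems assume twice differentiable components and design density, and give no rate. For the oracle statistic, Chen and Qin (2000) obtained the coverage error $O(nh^5+h^2+(nh)^{-1})$. Otsu (2011, Remark 2.4) expected the feasible statistic to behave similarly.

This paper shows that the plug-in statistic does not satisfy that bound, and that another feasible statistic satisfies a better one. Under Otsu's assumptions on the data and components, its error is $O(nh^5)$ for all $n^{-1+\epsilon}\le h\le n^{-1/5}$. Rough nuisance components add a second term. A lower bound shows that both terms are necessary, up to an arbitrarily small power of $n$ in the second, among confidence sets that are first-order equivalent to the oracle interval. Upper bounds are also given for Otsu's other two models. We need neither a smooth design density nor Cramér's condition.

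The first-order theory of additive models is well developed. See Stone (1985) and Mammen, Linton and Nielsen (1999) for the identity link, Horowitz and Mammen (2004) for known links, and Horowitz and Lee (2005) for quantiles. Wahl (2014) used nuisance sieves of dimension close to $n$ to obtain oracle risk bounds when $\beta>s/(2s+1)$. Gregory, Mammen and Wahl (2021) used piecewise polynomials to obtain oracle equivalence in the supremum norm. We borrow both devices. Kim and Choi (2026) constructed simultaneous bands from bias-corrected smooth backfitting. We know of no higher-order coverage theory for additive components.

Such a theory exists for regression on one variable. Calonico, Cattaneo and Farrell (2022) derived uniform Edgeworth expansions for local polynomial $t$ statistics. Ma and Yu (2022) obtained coverage error of order $n^{-1}$ for empirical likelihood in regression discontinuity designs, with a leading error that has no term linear in the bias. Fang, Guo, Hong and Qiao (2025) studied bias-corrected empirical likelihood. These problems have no nuisance functions of other covariates.

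Our construction combines several known ideas. Ma, Wang and Zhou (2020) applied Owen's (1988) empirical likelihood to estimates from disjoint subsamples, and He and Lam (2021) studied the coverage of related batching methods. Our calibration inverts an Edgeworth expansion, as in Hall (1983) and Withers (1983), and continues the Bartlett correction of DiCiccio, Hall and Romano (1991). Smoothing by a small normal variable is classical. For the nonlinear models we reduce bias by combining estimators with different sample sizes, as in Jiao and Han (2020) and Koltchinskii and Li (2023). The lower bound perturbs the design and the regression with common random signs, as in Robins, Tchetgen Tchetgen, Li and van der Vaart (2009).

Section 2 treats the identity link, Section 3 known links, and Section 4 quantiles. Section 5 concludes. The assumptions and proofs are in the Appendix.

## 2 Additive Mean Regression with Identity Link Function

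We observe $n$ independent copies of $(Y,X)$, where $X=(X^1,\dots,X^d)\in[-1,1]^d$, $d\ge2$, and

$$Y=\eta(X)+U,\qquad \eta(x)=\mu+\sum_{j=1}^d m_j(x^j),\qquad E[U|X]=0. \tag{1}$$

The components are normalized by $\int_{-1}^1m_j=0$. The target is $\theta=m_1(x_0)$ for some $x_0\in[-1,1]$. The function $m_1$ has Hölder smoothness $s>0$, and $m_2,\dots,m_d$ have smoothness $\beta>0$. Let $z$ be the $1-\alpha/2$ standard normal quantile and $\phi$ the standard normal density.

We first define a sieve. Let $I_0=[x_0-h,x_0+h]\cap[-1,1]$, enlarged to absorb any remaining end piece of $[-1,1]$ shorter than $h$. In the first coordinate, take $I_0$ as one cell and cut the rest into cells of length between $h$ and $2h$. In the other coordinates, use cells of length between $b$ and $2b$. Let $\mathcal V$ be the space of additive piecewise polynomials on these cells, of degree $p=\lceil s\rceil-1$ in $x^1$ and $\lceil\beta\rceil-1$ in the other coordinates. Given a kernel $K$, put $\omega(x)=K((x^1-x_0)/h)$ if $x^1\in I_0$, and $\omega(x)=1$ otherwise.

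Next we define the oracle benchmark. Let $w$ be the function that vanishes for $x^1\notin I_0$, is a polynomial of degree at most $p$ in $x^1$ on $I_0$, and satisfies

$$E[\omega(X)\Omega(X)w(X)q(X^1)]=q(x_0)\quad\text{for all polynomials $q$ of degree at most $p$}. \tag{2}$$

Put $\zeta=\omega(X)w(X)e$, $\bar\zeta=n^{-1}\sum_i\zeta_i$ and $\sigma_n^2=E[\zeta^2]/n$. In this section $\Omega=1$ and $e=U$. Then $\theta+\bar\zeta$ is the usual linear approximation to the oracle local polynomial estimator, and $\sigma_n\asymp(nh)^{-1/2}$.

Divide the sample into $M=\lfloor n^\gamma\rfloor$ groups of size $\nu=\lfloor n/M\rfloor$. In each group compute

$$\hat g=\arg\min_{g\in\mathcal V}\sum_i\omega(X_i)\{Y_i-g(X_i)\}^2,\qquad Z=\vartheta(\hat g), \tag{3}$$

where $\vartheta(g)$ is the value at $x_0$ of the first component of $g$, normalized to integrate to zero. Set $Z=0$ if the minimizer is not unique or $|\vartheta(\hat g)|>n$. The group estimates give the empirical likelihood ratio and its signed root

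$$\ell_0(a)=2\sup_\lambda\sum_{i=1}^M\log\{1+\lambda(Z_i-a)\},\qquad R(a)=\operatorname{sign}(\bar Z-a)\sqrt{\ell_0(a)}.$$

Let $\hat{\boldsymbol\mu}=(\hat\mu_3,\hat\mu_4,\dots)$ be the standardized sample moments of the $Z_i$. The proof of Lemma A.3 constructs universal polynomials $q_1,q_2,\dots$ by a recursion. With $G\sim N(0,1)$ independent of the data, our statistic is

$$\ell(a)=\frac{\Big\{R(a)+\Big[\sum_{j=1}^kM^{-j/2}q_j(R(a);\hat{\boldsymbol\mu})\Big]_{-1}^{1}+G/\log M\Big\}^2}{1+(\log M)^{-2}}. \tag{4}$$

Here $[\cdot]_{-1}^1$ denotes truncation to $[-1,1]$, and $\ell(a)=\infty$ unless $\min_iZ_i<a<\max_iZ_i$. The confidence set is $ELCI_\alpha=\{a:\ell(a)\le z^2\}$.

**Theorem 2.1.** *Suppose Assumptions 1–4 in Appendix A.1 hold. In particular, $h,b\ge n^{-1+\epsilon_0}$. Let $0<\gamma<\epsilon_0$ and $k\ge4s/\gamma$. The following statements hold uniformly over the laws satisfying the assumptions and over $x_0\in[-1,1]$.*

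*(i) We have*
$$\sup_t\big|\Pr\{\ell(\theta)\le t\}-\Pr\{\chi_1^2\le t\}\big|=O\big(nh(h^{2s}+b^{2\beta})\big).$$

*(ii) If $nh(h^{2s}+b^{2\beta})\to0$, then with probability approaching one $ELCI_\alpha$ is an interval, and its endpoints are*
$$\theta+\bar\zeta\pm z\sigma_n+o_p(\sigma_n). \tag{5}$$

Coverage error alone is not a useful criterion, since a set that equals $\mathbb R$ with probability $1-\alpha$ and is otherwise empty has none. We therefore compare sets that agree with the oracle interval to first order.

Let $\mathcal P_G$ consist of the laws (1) such that $U\sim N(0,1)$ is independent of $X$, the density of $X$ lies in $[2^{-d-1},2^{-d+1}]$, and $|\mu|$ and the Hölder norms of the components are at most one. This class satisfies Assumptions 1–3. On it, $\bar\zeta/\sigma_n$ is conditionally normal given the covariates, with variance tending to one. Hence (5) implies that $CI=ELCI_\alpha$ satisfies

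$$\sup_{P\in\mathcal P_G}P\big\{I\{\theta\in CI\}\ne I\{|\bar\zeta|\le z\sigma_n\}\big\}\to0. \tag{6}$$

**Theorem 2.2.** *Fix $x_0$, $\alpha$ and a kernel as in Assumption 4. Suppose $nh\to\infty$ and $nh(h^{2s}+n^{-2\beta})\to0$. For every sequence of possibly randomized confidence sets satisfying (6),*
$$\liminf_{n\to\infty}\frac{\sup_{P\in\mathcal P_G}|P\{\theta\in CI\}-(1-\alpha)|}{nh(h^{2s}+n^{-2\beta})}>0.$$

Finally, consider the statistic $\ell_O(a)$ of Otsu (2011, equation (6)). Its first stage regresses $Y$ on a vector $P_\kappa(X)$, made of a constant and $\kappa$ basis functions of each coordinate. The basis functions are orthonormal, integrate to zero, and satisfy $\sup_x|P_\kappa(x)|^2=O(\kappa)$. Let $\tilde Y_i$ be $Y_i$ minus the fitted intercept and fitted components $2,\dots,d$. Then $\ell_O(a)$ is the empirical likelihood ratio for the estimating function $\tilde K_i(\tilde Y_i-a)$, where $\tilde K_i$ are the local linear weights at $x_0$.

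**Theorem 2.3.** *Let $X$ be uniform, $\eta=0$, and $U\sim N(0,1)$ independent of $X$. Let $K$ be as in Assumption 4, $\kappa=O(n^{3/10})$, and $n^{-1/2+\epsilon_0}\le h\le n^{-1/5}$. For each $x_0\in[-1,1]$ there is $c_K>0$ such that*
$$\Pr\{\ell_O(\theta)\le z^2\}=1-\alpha+c_Kz\phi(z)h+o(h).$$
*At interior points, $c_K=1/(2\int K^2)$.*

**Remark 2.1** (Twice differentiable components). Otsu's Assumptions 1 and 2 imply our Assumptions 1–3 with $s=\beta=2$. With $b=h$, our error is $O(nh^5)$. At $h=n^{-1/3}$ this is $O(n^{-2/3})$, whereas the plug-in error in Theorem 2.3 has order $n^{-1/3}$. At $h=n^{-1/2}$ our error is $O(n^{-3/2})$, whereas the bound for the uncorrected oracle statistic is $O(n^{-1/2})$. Every exponent below 4 is attainable. The price is the interval length $(nh)^{-1/2}$, which the oracle also pays.

**Remark 2.2** (Cost of the nuisance components). Take $b=n^{-1+\epsilon_0}$. Theorems 2.1 and 2.2 then match up to a constant when $h^s\ge n^{-\beta(1-\epsilon_0)}$, and up to $n^{2\beta\epsilon_0}$ otherwise. For $h=n^{-u}$ with $\max\{1/(2s+1),1-2\beta\}<u<1$, the optimal exponent of the coverage error under (6) is therefore
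$$2\min\{su,\beta\}-(1-u).$$
The other components lower this exponent exactly when $\beta<su$. This part of the lower bound uses rough design densities. The part $nh^{2s+1}$ holds already for the uniform design.

**Remark 2.3** (Role of the groups). The plug-in ratio ignores the effect of the first stage on the variance, which has relative order $h$. In (3) every group estimates its own nuisance components, so the spread of the $Z_i$ includes this effect. The calibration removes the errors due to non-normality and the terms linear in the bias, up to order $M^{-k/2}$. What remains is the squared standardized bias.

## 3 Additive Mean Regression with Non-Identity Link Function

Now let $Y=F(\eta(X))+U$ with $E[U|X]=0$, where $F$ is known and has smoothness $r\ge2$. Take $\beta=s$ and $b=h$. Put $\psi(y,t)=y-F(t)$ and $v(t)=F'(t)$. The benchmark is oracle local polynomial nonlinear least squares, for which $\Omega=F'(\eta)^2$ and $e=F'(\eta(X))U$.

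Nonlinearity creates a bias that averaging over groups does not remove. We therefore replace (3) by extrapolated Newton steps. Let
$$c_*=\min\{\min(s,1)/(4d),\ \epsilon_0/4\},\qquad \rho=n^{-c_*}.$$
Set aside two pilot samples of size $n_0=\lfloor n/\log n\rfloor$. Divide the rest into $M=\lfloor n^\gamma\rfloor$ groups of size $\nu=\lfloor(n-2n_0)/M\rfloor$.

Cut $[-1,1]^d$ into cubes of side $2/\lceil n^{1/(2d)}\rceil$. On each cube, let $\tilde\eta$ be the supremum of those $t\in[-n,n]$ for which $\sum\psi(Y_i,t)\ge0$, the sum being over the first pilot observations in that cube. Let $g_0$ be the Lebesgue $L^2$ projection of $\tilde\eta$ onto $\mathcal V$, and define
$$\tilde\omega=\omega\,v(\tilde\eta),\qquad \hat a=\frac{\psi(Y,\tilde\eta(X)-\rho)-\psi(Y,\tilde\eta(X)+\rho)}{2\rho}.$$
A Newton step from $g\in\mathcal V$ is $\mathcal N(g)=g+f$, where $f\in\mathcal V$ solves

$$E_{\rm pilot}[\tilde\omega\hat a f(X)q(X)]=E_{\rm new}[\tilde\omega\,\psi(Y,g(X))q(X)]\quad\text{for all }q\in\mathcal V. \tag{7}$$

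The averages are over the second pilot sample and over a previously unused subsample of the group.

Let $J=\lceil r\rceil-1$ and $\lambda_j=(-1)^{J-j}j^J/\{j!(J-j)!\}$. These weights satisfy

$$\sum_{j=1}^J\lambda_jj^{-i}=I\{i=0\},\qquad i=0,\dots,J-1. \tag{8}$$

Define $g_{l+1}$ recursively. Compute $J$ copies of $g_l$ from disjoint parts of the group, and let $\bar g_{l,j}$ be the average of the first $j$ copies. Using one further subsample, set

$$g_{l+1}=\sum_{j=1}^J\lambda_j\,\mathcal N(\bar g_{l,j}). \tag{9}$$

Computing $g_L$ takes a fixed number of subsamples. Each has size $\lfloor\nu/\log n\rfloor$, except that the last step uses all the rest of the group. Put $Z=\vartheta(g_L)$ in each group, or $Z=0$ if some step is undefined. Let $\ell_F(a)$ be given by (4).

**Theorem 3.1.** *Suppose Assumptions 1–5 hold with $\beta=s$ and $b=h$, and let $0<A<r-1$. Choose fixed $\gamma,k,L$ with*
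$$0<\gamma\le\epsilon_0/2,\quad \gamma r<\epsilon_0(r-1-A),\quad k\ge4s/\gamma,\quad L\ge(\lceil1/(2c_*)\rceil+1)\lceil s/c_*\rceil.$$
*Then, uniformly over the laws and over $x_0\in[-1,1]$,*

$$\sup_t\big|\Pr\{\ell_F(\theta)\le t\}-\Pr\{\chi_1^2\le t\}\big|=O\big(nh^{2s+1}+(nh)^{-A}\big). \tag{10}$$

*If $nh^{2s+1}\to0$, the conclusion of Theorem 2.1 (ii) holds for $\{a:\ell_F(a)\le z^2\}$.*

**Remark 3.1** (Smoothness of the link). Otsu assumes a Lipschitz second derivative, which corresponds to $r=3$. With $s=2$ and $h=n^{-3/7}$, (10) gives $O(n^{-8/7+\epsilon})$ for any $\epsilon>0$. For logit and probit links $r$ is arbitrary, and $A\ge2s/\epsilon_0$ gives $O(nh^{2s+1})$. The same holds for the exponential link, once it is held constant outside a compact interval containing a neighborhood of the range of $\eta$.

## 4 Additive Quantile Regression

Let $Y=\eta(X)+U$ with $\Pr\{U\le0|X\}=\tau$ for a fixed $\tau\in(0,1)$. Now $r\ge2$ denotes the smoothness in $u$ of the conditional distribution function $F_U(u|x)$. Apply the construction of Section 3 with $\psi(y,t)=\tau-I\{y\le t\}$ and $v=1$, and call the statistic $\ell_\tau(a)$. The benchmark is oracle local polynomial quantile regression, for which $\Omega(x)=f_U(0|x)$ and $e=\tau-I\{U\le0\}$.

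**Theorem 4.1.** *Suppose Assumptions 1, 2, 4 and 6 hold with $\beta=s$ and $b=h$. With $A,\gamma,k,L$ as in Theorem 3.1, both conclusions of that theorem hold for $\ell_\tau$.*

**Remark 4.1** (Smoothness of the error law). Otsu's Lipschitz conditional density corresponds to $r=2$. With $s=2$ and $h=n^{-1/3}$, the error is $O(n^{-2/3+\epsilon})$. For sufficiently large $r$ it is $O(nh^{2s+1})$. No moments of $U$ are needed, and $F_U(u|x)$ need not be continuous in $x$.

## 5 Conclusion

For the identity link, we have found the optimal coverage-error exponent among pointwise confidence sets that are first-order equivalent to the oracle interval. A feasible empirical likelihood ratio comes arbitrarily close to it, while the plug-in ratio can be much less accurate. For known links and quantiles we have upper bounds only, and we do not know whether the term $(nh)^{-A}$ is necessary. The results are asymptotic. The constants $k$ and $L$ can be large, the statistic uses a random perturbation, and finite-sample performance has not been examined.

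## A Mathematical Appendix

### A.1 Assumptions

The Hölder norm of order $r>0$ is the largest of the following: the supremum norms of the derivatives of orders $0,\dots,\lceil r\rceil-1$, and the Hölder constant of the last of these with exponent $r-\lceil r\rceil+1$. The kernel and the positive constants $d,s,\beta,r,c_0,C_0,C_q,\epsilon_0$ are fixed.

1. (Data) The sample is i.i.d., and $X$ has a density on $[-1,1]^d$ with values in $[c_0,C_0]$.
2. (Components) $|\mu|\le C_0$ and $\int m_j=0$. The Hölder norm of $m_1$ of order $s$, and those of $m_2,\dots,m_d$ of order $\beta$, are at most $C_0$.
3. (Errors in mean regression) $E[U|X]=0$, $c_0\le E[U^2|X]\le C_0$, and $E|U|^q\le C_q$ for every $q\ge1$.
4. (Kernel and bandwidths) $K$ is a bounded symmetric density supported on $[-1,1]$. Also, $n^{-1+\epsilon_0}\le h\le n^{-1/(2s+1)}$ and $n^{-1+\epsilon_0}\le b\le1$.
5. (Link) $F$ is nondecreasing and $C_0$-Lipschitz on $\mathbb R$. On the $c_0$-neighborhood of the range of $\eta$, we have $F'\ge c_0$, and the Hölder norm of $F$ of order $r\ge2$ is at most $C_0$.
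6. (Quantile) For every $x$, $F_U(0|x)=\tau$. On $[-c_0,c_0]$, the function $F_U(\cdot|x)$ has derivative $f_U(\cdot|x)\ge c_0$ and Hölder norm of order $r\ge2$ at most $C_0$.

Throughout, $n$ is large, $N=nh$ and $\sigma_*=(\nu h)^{-1/2}$. The symbol $E_l$ denotes an average over $l$ observations. An event holds with overwhelming probability (w.o.p.) if it fails with probability $O(n^{-D})$ for every $D$. We write $W\prec t_n$ if $|W|\le n^\epsilon t_n$ w.o.p. for every $\epsilon>0$. Constants $c,C$ depend only on fixed quantities. Auxiliary symbols are local to each proof.

### A.2 Proof of Theorem 2.1

Let $\langle f,g\rangle=2^{-d}\int fg$, with the corresponding norms $\|\cdot\|_1$ and $\|\cdot\|_2$. We use $\|\cdot\|_2$ and $\|\cdot\|_\infty$ also for operator norms on $\mathcal V$. Put $h_1=h$, $h_j=b$ for $j\ge2$, and $\underline h=\min(h,b)$.

The orthogonal projection onto $\mathcal V$ has the symmetric kernel $\Pi_x(y)=1+\sum_j\{\Pi^j(x^j,y^j)-1\}$. Here $|\Pi^j|\le C/h_j$, and $\Pi^j$ vanishes unless its arguments lie in the same cell. Thus

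$$\|\Pi_x\|_1\le C,\qquad\|\Pi_x\|_\infty+\|\Pi_x\|_2^2\le C/\underline h,\qquad\|g\|_\infty\le C\underline h^{-1/2}\|g\|_2\quad(g\in\mathcal V). \tag{11}$$

For additive $g$ we have $|\vartheta(g)|\le2\|g\|_\infty$. On $\mathcal V$, $\vartheta(g)=\langle u_0,g\rangle$ with $u_0=\Pi^1(x_0,\cdot)-1$, and $\|u_0\|_\infty+\|u_0\|_2^2\le C/h$. Taylor's theorem gives $g^*\in\mathcal V$ with $\|g^*-\eta\|_\infty\le CB_n$, where $B_n=h^s+b^\beta$.

We verify the conditions of Lemma A.2 below. We may assume $NB_n^2\le1$, so that $B_n=o(\sigma_*)$. Within one group, let $\hat Hg=E_\nu[\omega g(X)\Pi_X]$. Apply Lemma A.1 with $\mathsf A=\omega$ and $\rho=n^{-(\epsilon_0-\gamma)/4}$. The event $\mathcal G$ on which (12) holds depends only on the covariates and holds w.o.p. On it,
$$\vartheta(\hat g)-\theta=\vartheta(g^*-\eta)+\vartheta\big(\hat H^{-1}E_\nu[\omega(\eta-g^*)\Pi_X]\big)+E_\nu[\omega\hat wU].$$
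The first two terms are $O(B_n)$ by (12) and (13). The third is centered given the covariates.

On $\mathcal G$, we have $E_\nu[\omega^2g^2]\le C\langle\hat Hg,g\rangle\le C\|g\|_2^2$ for all $g\in\mathcal V$. Rosenthal's inequality, applied conditionally on the covariates, therefore gives
$$E\big|I_{\mathcal G}E_\nu[\omega\hat wU]\big|^q\le C\{\sigma_*^q+\nu(\nu h)^{-q}\}.$$
Since $\nu h$ grows at least as a power of $n$, this is $O(\sigma_*^q)$ for large $q$. Jensen's inequality covers smaller $q$. Moreover, by (13),
$$E\big|I_{\mathcal G}E_\nu[\omega(\hat w-w)U]\big|^2\le C\nu^{-1}(1+\rho^2/h)=o(\sigma_*^2).$$

The moment bound shows that $Z=\vartheta(\hat g)$ w.o.p. The variables $Z$, $I_{\mathcal G}\vartheta(\hat g)$ and $E_\nu\zeta$ have $L^q$ norms $O(n)$. Hence the exceptional events contribute $O(n^{-D})$ in every $L^q$, for every $D$. This proves (14), and Lemma A.2 gives the theorem. ∎

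**Lemma A.1.** *Suppose Assumptions 1 and 4 hold, and $\Omega$ lies between two positive constants. Define $Hg=E[\omega\Omega g(X)\Pi_X]$ on $\mathcal V$.*

*(i) Both $\|w\|_\infty$ and $E[\omega^2w^2]$ have exact order $1/h$. The operators $H$ and $H^{-1}$ are bounded in $\|\cdot\|_2$ and $\|\cdot\|_\infty$.*

*(ii) Let $\rho=n^{-c}$, and suppose $l\underline h\rho^3\ge n^{c'}$, for fixed $c,c'>0$. Let $\mathsf A=\mathsf A(Y,X)$ satisfy $0\le\mathsf A\le C/\rho$ and $|E[\mathsf A|X]-\omega\Omega|\le C\rho$. Put $\hat Hg=E_l[\mathsf Ag(X)\Pi_X]$. Then w.o.p.*

$$\|\hat H-H\|_2\le C\rho,\qquad\sup_xE_l[\mathsf A|\Pi_X(x)|]\le C. \tag{12}$$

*On this event, with $\hat w=\hat H^{-1}u_0$,*

$$\|\hat H^{-1}\|_2+\|\hat H^{-1}\|_\infty\le C,\quad\|\hat w\|_\infty+\|\hat w\|_2^2\le C/h,\quad\|\hat w-w\|_2\le C(1+\rho h^{-1/2}). \tag{13}$$

**Proof of (i).** The cell $I_0$ has length at most $3h$ and contains one half of the kernel window. Equivalence of norms on polynomials of degree at most $p$ gives $\int_{I_0}\omega^iq^2\ge ch\sup_{I_0}q^2$ for $i=1,2$. Taking $q=w$ and $q=1$ in (2) gives the claims about $w$.

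Applying the same inequality for fixed $x^2,\dots,x^d$ gives $\langle Hg,g\rangle\ge c\|g\|_2^2$. The bounds on $H$ follow from bounded weights and (11).

It remains to bound $\|H^{-1}\|_\infty$. Let $Hg=f$, and write $g=\sum_jg_j$ with $g_j$ centered for $j\ge2$. The components are orthogonal, so $\|g_j\|_2\le\|g\|_2\le C\|f\|_\infty$. Let $q\in\mathcal V$ equal $g_j$ on one cell of coordinate $j$ and zero elsewhere. The density is bounded, so $|E[\omega\Omega g_iq]|\le C\|g_i\|_1\|q\|_1$ for $i\ne j$. Hence
$$ch_j\|q\|_\infty^2\le E[\omega\Omega q^2]=\langle f,q\rangle-\sum_{i\ne j}E[\omega\Omega g_iq]\le Ch_j\|q\|_\infty\|f\|_\infty.$$
Thus $\|g\|_\infty\le C\|f\|_\infty$.

**Proof of (ii).** We use the matrix Bernstein inequality (Tropp, 2012). For independent centered symmetric $D\times D$ matrices $S_i$ with $\|S_i\|\le B$ and $\|\sum ES_i^2\|\le V$, it states that
$$\Pr\Big\{\Big\|\sum S_i\Big\|\ge t\Big\}\le2D\exp\{-t^2/(2V+2Bt/3)\}.$$
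The operators $g\mapsto\mathsf Ag(X)\Pi_X$ are positive semidefinite, have norm at most $C/(\rho\underline h)$, and have bounded mean. So both $B$ and $V$ are $O(1/(l\rho\underline h))$ for $\hat H-E\hat H$. Taking $t=\rho$, and noting that $\|E\hat H-H\|_2\le C\rho$, proves the first part of (12). The second follows from the scalar Bernstein inequality for the $O(n)$ averages $h_j^{-1}E_l[\mathsf AI\{X^j\in I\}]$, where $I$ ranges over cells.

Let $T=\mathrm{Id}-H^{-1}\hat H$. Then $\|T\|_2\le C\rho$ and $\|T\|_\infty\le C$. By (11),
$$\|T^i\|_\infty\le\min\{C^i,\ Cn^{1/2}(C\rho)^i\}.$$
Use the first bound up to a fixed index $i_0>1/(2c)$ and the second thereafter. This shows that $\hat H^{-1}=\sum_{i\ge0}T^iH^{-1}$ is bounded in both norms, which also bounds $\hat w$.

The same series gives $\|\hat w-H^{-1}u_0\|_2\le C\rho h^{-1/2}$. Finally, write $q\in\mathcal V$ as $q_1+q_{-1}$, where $q_1$ is its centered first component. By (2),
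$$|\langle Hw-u_0,q\rangle|=|E[\omega\Omega wq_{-1}]|\le C\|w\|_1\|q_{-1}\|_1\le C\|q\|_2.$$
Therefore $\|w-H^{-1}u_0\|_2\le C$. ∎

**Lemma A.2.** *Let $M\nu/n\to1$, $E\zeta=0$ and $E\zeta^2\asymp1/h$. Suppose that w.o.p., conditionally on the pilot samples if there are any, the group estimates are i.i.d. and satisfy*

$$|EZ-\theta|\le CB_n,\quad\|Z-EZ\|_{L^q}=O(\sigma_*)\ \text{for all }q,\quad\|Z-EZ-E_\nu\zeta\|_{L^2}=o(\sigma_*). \tag{14}$$

*Then the Kolmogorov distance between $\ell(\theta)$ and $\chi_1^2$ is $O(NB_n^2+M^{-k/2})$. The second term is $O(nh^{2s+1})$ when $k\ge4s/\gamma$. If $NB_n^2\to0$, the conclusion of Theorem 2.1 (ii) holds.*

**Proof.** By (14), $Var(Z)/M=\sigma_n^2(1+o(1))$, and the standardized moments of $Z$ are bounded. Lemma A.3 applies conditionally with $\delta^2\le CNB_n^2$. For $k\ge4s/\gamma$, we have $M^{-k/2}\le Cn^{-2s}\le Cnh^{2s+1}$.

Now let $NB_n^2\to0$. The remainders $Z-EZ-E_\nu\zeta$ are conditionally independent and centered, and only $o(n)$ observations lie outside the groups. Hence $\bar Z=\theta+\bar\zeta+o_p(\sigma_n)$. The sample standard deviation $\hat\sigma$ of the $Z_i$ satisfies $\hat\sigma/\sqrt M=\sigma_n(1+o_p(1))$.

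The function $R$ is nonincreasing. By (15) below, $R(a)=S(a)+o_p(1)$ uniformly where $S(a)=\sqrt M(\bar Z-a)/\hat\sigma$ is bounded. With probability approaching one, $\ell(a)\le z^2$ forces $|R(a)|\le z+2$. On this range, the correction in (4) and its derivative in $R$ are uniformly $o_p(1)$. So the confidence set is an interval with endpoints (5). ∎

**Lemma A.3.** *There are universal polynomials $q_j$ with the following property. Let $Z_1,\dots,Z_M$ be i.i.d., with each standardized absolute moment bounded by a constant. Put $\delta=\sqrt M(EZ-a)/\sqrt{Var(Z)}$. Then the statistic (4) satisfies*
$$\sup_t|\Pr\{\ell(a)\le t\}-\Pr\{\chi^2_1\le t\}|\le C(\delta^2+M^{-k/2}).$$

**Proof.** We may assume $|\delta|\le1$. Let $\varepsilon_i=(Z_i-EZ)/\sqrt{Var(Z)}$, $\mu_l=E\varepsilon_i^l$ and $A_l=M^{-1/2}\sum_i(\varepsilon_i^l-\mu_l)$. All moments of $A_l$ are bounded, so $A_l\prec1$. Also $\max_i|\varepsilon_i|\prec1$.

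*Step 1: stochastic expansion.* Call $W$ expandable if there are universal polynomials $Q_j$, each in finitely many of $\delta,\mu_l,A_l$, such that for every $i$
$$W-W_{[i]}\prec M^{-(i+1)/2},\qquad W_{[i]}=\sum_{j=0}^iM^{-j/2}Q_j.$$
Sums and products of expandable statistics are expandable. The sample variance of the $\varepsilon_i$ is $1+M^{-1/2}A_2-M^{-1}A_1^2$. By Taylor's theorem, $S=S(a)$ and $\hat\mu_l$ are expandable, with leading terms $A_1+\delta$ and $\mu_l$.

To treat $R$, put $z_i=(Z_i-\bar Z)/\hat\sigma$, $z_*=\max_i|z_i|\ge1$ and $y=S/\sqrt M$. The equation for the rescaled Lagrange multiplier is
$$\lambda B(\lambda,y)=y,\qquad B(\lambda,y)=\frac1M\sum_i\frac{(z_i+y)^2}{1+\lambda(z_i+y)}.$$
For complex $|y|\le1/(20z_*)$ and $|\lambda|\le1/(10z_*)$, we have $|B-1|\le1/4$. By Rouché's theorem there is a unique root $\lambda(y)$ in this disc. It is holomorphic in $y$, is real for real $y$, and satisfies $|\lambda(y)/y-1|\le1/3$. Since $\ell_0/M=2\int_0^y\lambda$, we obtain

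$$R=S\,f(S/\sqrt M),\qquad f(0)=1, \tag{15}$$

where $f$ is holomorphic and bounded by 2 on $|y|<1/(20z_*)$.

Solving for $\lambda$ as a formal power series shows that the Taylor coefficients of $f$ are universal polynomials in $\hat{\boldsymbol\mu}$. For $z_*|y|\le1/40$, Cauchy's estimate bounds the remainder after degree $i$ by $C(z_*|y|)^{i+1}$. As $z_*\prec1$ and $S\prec1$, the root $R$ is expandable with leading term $A_1+\delta$.

*Step 2: characteristic functions.* Let $W$ be expandable with $Q_0=A_1+\delta$. We claim that for some $D$ and all real $u$,

$$Ee^{\mathrm iuW_{[k]}}=e^{\mathrm iu\delta-u^2/2}\Big\{1+\sum_{j=1}^kM^{-j/2}\pi_j(\mathrm iu,\delta;\boldsymbol\mu)\Big\}+O\big(M^{-(k+1)/2}(1+|u|)^D\big), \tag{16}$$

where the $\pi_j$ are universal real polynomials vanishing at $u=0$.

Expand $\exp\{\mathrm iu(W_{[k]}-Q_0)\}$ to degree $k$. The expected remainder has the order shown in (16). It remains to expand terms $E[e^{\mathrm iuA_1}A_{l_1}\cdots A_{l_q}]$. With $\varphi$ the characteristic function of $\varepsilon_1$, such a term equals
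$$M^{-q/2}\sum_{\mathcal B}\frac{M!}{(M-|\mathcal B|)!}\,\varphi(u/\sqrt M)^{M-|\mathcal B|}\prod_{B\in\mathcal B}E\Big[e^{\mathrm iu\varepsilon_1/\sqrt M}\prod_{j\in B}(\varepsilon_1^{l_j}-\mu_{l_j})\Big],$$
where $\mathcal B$ ranges over partitions of $\{1,\dots,q\}$. A singleton block has expectation $O(|u|M^{-1/2})$, so no positive power of $M$ remains.

For $|u|\le M^{1/6}$, Taylor expansion of the block expectations, of $\log\varphi$, and of the resulting exponential gives (16). For $|u|>M^{1/6}$, (16) holds after enlarging $D$. Every correction term contains a factor $u$, because it comes either from a positive power of $\mathrm iu(W_{[k]}-Q_0)$ or from the expansion of $\varphi^M$.

*Step 3: choice of $q_j$.* Suppose $q_1,\dots,q_{j-1}$ have been chosen, and let $\pi_j$ correspond to $R+\sum_{i<j}M^{-i/2}q_i(R;\hat{\boldsymbol\mu})$. Write $v=\mathrm iu$ and $f_j(v,\delta)=e^{v\delta}\pi_j(v,\delta;\boldsymbol\mu)$.

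Adding $M^{-j/2}q(R;\hat{\boldsymbol\mu})$ leaves the lower-order terms unchanged. It adds $vE[q(G+\delta;\boldsymbol\mu)e^{v(G+\delta)}]$ to the coefficient of $M^{-j/2}$ in (16). It therefore adds
$$vE[q(G+v;\boldsymbol\mu)]\quad\text{to }f_j(v,0),\qquad vE[(G+v)q(G+v;\boldsymbol\mu)]\quad\text{to }\partial_\delta f_j(v,0).$$

The map $P\mapsto E[P(G+\cdot)]$ is a linear bijection on polynomials that preserves parity. Thus the odd part of $q$ can make the even part of the first addition any even polynomial vanishing at zero. The even part of $q$ does the same for the second addition. Both $f_j(v,0)$ and $\partial_\delta f_j(v,0)$ vanish at $v=0$. Define $q_j$ as the unique polynomial that cancels both of their even parts. Its coefficients are polynomials in $\boldsymbol\mu$.

*Step 4: inversion.* Let $W=R+\sum_{j\le k}M^{-j/2}q_j(R;\hat{\boldsymbol\mu})$. At $v=\mathrm iu$, the real part of a real polynomial is its even part. So Step 3 and a second-order expansion of (16) in $\delta$ give
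$$\big|\operatorname{Re}Ee^{\mathrm iuW_{[k]}}-e^{-u^2/2}\big|\le C(1+|u|)^D\{\delta^2|u|e^{-u^2/2}+M^{-(k+1)/2}\}.$$

Put $\varsigma=1/\log M$. Apply the inversion formula
$$\Pr\{|V|\le t\}=\frac2\pi\int_0^\infty\frac{\sin tu}{u}\operatorname{Re}Ee^{\mathrm iuV}du$$
to $V=W_{[k]}+\varsigma G$ and to $V\sim N(0,1+\varsigma^2)$. Bound $|\sin tu|$ by 1 in the term with $\delta^2$, and by $t|u|$ in the other. For $t\le\log M$, the two probabilities differ by at most
$$C\delta^2+CM^{-(k+1)/2}(\log M)^{D+2}.$$
Monotonicity and the normal tail bound extend this to all $t$.

The density of $\varsigma G$ is at most $\log M$, so replacing $W_{[k]}$ by $W$ costs $O(M^{-k/2})$. The truncation in (4) is inactive w.o.p. ∎

### A.3 Proof of Theorem 2.2

All laws below have $\theta=0$ and uniform $X^1$, so $w$ and $\sigma_n$ are the same under each. Let $\mathbf X$ denote all the covariates, and put
$$u_i=\frac{\omega(X_i)w(X_i)}{n\sigma_n},\qquad S=\sum_iu_iU_i=\bar\zeta/\sigma_n,\qquad V=\sum_iu_i^2.$$
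Then $|u_i|\le CN^{-1/2}$ and $V\to1$ in probability. If $L_1,L_2$ are linear in the errors with coefficients depending on $\mathbf X$, Gaussian regression on $S$ gives

$$Cov(I\{|S|\le z\},L_1L_2|\mathbf X)=-\chi(V)\,Cov(L_1,S|\mathbf X)\,Cov(L_2,S|\mathbf X), \tag{17}$$

where $\chi(V)=2zV^{-3/2}\phi(z/\sqrt V)$ is positive, continuous and bounded.

For each of the two terms in the bound, we find $t\to0$ and mixtures $Q_0,Q_+,Q_-$ of laws in $\mathcal P_G$ such that

$$\frac{dQ_++dQ_-}{2\,dQ_0}-1=t^2W+o_{L^1(Q_0)}(t^2),\quad E_0W^2\le C,\quad\limsup E_0[WI\{|S|\le z\}]<0. \tag{18}$$

Let $p_0,p_+,p_-$ be the coverage probabilities under these mixtures. By (6) and the Cauchy–Schwarz inequality,
$$p_++p_--2p_0=2t^2\{E_0[WI\{|S|\le z\}]+o(1)\}.$$
Hence one of them differs from $1-\alpha$ by at least $ct^2$. It suffices to establish (18) with $t^2\asymp Nh^{2s}$ and with $t^2\asymp Nn^{-2\beta}$.

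*The smoothing term.* By symmetry, assume $x_0<1$. For small $h$, we have $\omega w=h^{-1}K^*((x^1-x_0)/h)$, where $K^*$ is $K$ times a fixed nonzero polynomial. Since $K^*$ is not almost everywhere constant on $(0,2)$, there is a smooth $\varphi$ supported in $(0,2)$ with $\int\varphi=0$ and $\int K^*\varphi\ne0$.

Let $X$ be uniform. Take $\eta=0$ under $Q_0$ and $\eta=\pm g$ under $Q_\pm$, where $g(x)=ch^s\varphi((x^1-x_0)/h)$ and $c$ is small. Put $t^2=Nh^{2s}$, $T=\sum_ig(X_i)U_i$ and $B=\sum_ig(X_i)^2$.

The left side of the first equation in (18) is $e^{-B/2}\cosh T-1$. By the Hermite expansion, it differs from $(T^2-B)/2$ by a variable with conditional second moment at most $B^4e^B$. We have $B\le Ct^2N_1/N$ for a binomial count $N_1$ with $E_0e^{N_1/N}\le C$. So the first two parts of (18) hold with $W=(T^2-B)/(2t^2)$. The last follows from (17) and Fatou's lemma, because $t^{-1}\sum_iu_ig(X_i)$ converges in probability to a nonzero constant.

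*The nuisance term.* Cut the range of $X^2$ into $n$ equal cells. Fix a smooth nonzero function with compact support, zero integral and absolute value at most one. Let $\varphi_l$ be its copy rescaled horizontally into cell $l$. For $\varepsilon\in\{-1,1\}^n$, put $g_\varepsilon=\sum_l\varepsilon_l\varphi_l$. Given two sign vectors $\varepsilon,\varepsilon'$, use the design density and regression function
$$2^{-d}\big\{1+\tfrac12I\{|x^1-x_0|\le h\}g_\varepsilon(x^2)\big\},\qquad\eta(x)=\Delta g_{\varepsilon'}(x^2),\qquad\Delta=cn^{-\beta}.$$
For small $c$, this law is in $\mathcal P_G$. Let $\varepsilon$ be uniform. Under $Q_0$, let $\varepsilon'$ be an independent copy, and under $Q_\pm$ let $\varepsilon'=\pm\varepsilon$. Put $t^2=N\Delta^2$.

Call an observation local if $|X_i^1-x_0|\le h$. Let $N_0$ be the number of local observations, and $N_1$ the number of all observations in cells containing a local one. Given the local observations, each other observation falls in these cells with probability at most $N_0/n$. Hence $E_0e^{N_1/N}\le E_0e^{3N_0/N}\le C$. With $B=\Delta^2N_1$, it follows that $E_0[B^je^{2B}]=O(t^{2j})$ for every $j$.

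Define $\alpha_l=E_0[\varepsilon_l|\mathbf X]$ and $T_l=\Delta\sum_i\varphi_l(X_i^2)Y_i$. Note that $\alpha_l=0$ unless cell $l$ contains a local observation. The likelihood factors over cells. As a function of the signs, its $l$-th factor is proportional to $(1+\varepsilon_l\alpha_l)(1+\varepsilon_l'\tanh T_l)$. Therefore
$$\frac{dQ_\pm}{dQ_0}=\prod_l(1\pm\xi_l),\qquad\xi_l=\alpha_l\tanh T_l.$$

Under $Q_0$ and given $\mathbf X$, we have $T_l=T_l^\circ+\varepsilon_l'v_l$, where
$$T_l^\circ=\Delta\sum_i\varphi_l(X_i^2)U_i\sim N(0,v_l),\qquad v_l=\Delta^2\sum_i\varphi_l(X_i^2)^2.$$
Put $\xi_l^\circ=\alpha_lT_l^\circ$. The pairs $(\xi_l,\xi_l^\circ)$ are conditionally independent and centered. From $|\tanh x|\le\min(1,|x|)$ and $|\tanh T_l-T_l^\circ|\le v_l+(T_l^\circ)^2$, we get
$$\sum_lE_0[\xi_l^2|\mathbf X]\le2B,\qquad\sum_lE_0[(\xi_l^\circ)^2|\mathbf X]\le B,\qquad\sum_lE_0[(\xi_l-\xi_l^\circ)^2|\mathbf X]\le CB^2.$$

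Only terms of even degree in the $\xi_l$ survive in the average of the two likelihood ratios. Those of degree at least four have total conditional second moment at most $(2B)^4e^{2B}$. Replacing $\xi$ by $\xi^\circ$ in the term of degree two gives an error with conditional second moment at most $CB^3$. So the first two parts of (18) hold with $W=t^{-2}\sum_{l<l'}\xi_l^\circ\xi_{l'}^\circ$.

By (17), with $c_l=\Delta\alpha_l\sum_i\varphi_l(X_i^2)u_i$,
$$E_0[WI\{|S|\le z\}|\mathbf X]=-\frac{\chi(V)}{2t^2}\Big\{\Big(\sum_lc_l\Big)^2-\sum_lc_l^2\Big\}.$$
If $n_l$ counts the local observations in cell $l$, then $|c_l|\le C\Delta N^{-1/2}n_l$ and $E_0n_l^2\le Ch$. Thus $E_0\sum_lc_l^2\le C\Delta^2=o(t^2)$. Also $|\sum_lc_l|\le CtN_0/N$, so $(\sum_lc_l)^2/t^2$ is uniformly integrable, and we may replace $\chi(V)$ by $\chi(1)$ in the expectation. Finally, the definition of $\alpha_l$ and $E[\omega w]=1$ give
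$$E_0\sum_lc_l=\frac\Delta{\sigma_n}E_0[\omega(X)w(X)g_\varepsilon(X^2)]=\frac{\Delta}{4\sigma_n}\sum_l\int\varphi_l^2\ge ct.$$
Jensen's inequality now gives the last part of (18). ∎

### A.4 Proof of Theorem 2.3

Rescale the basis so that $E[P_\kappa P_\kappa']$ is the identity. Let $P$ be the design matrix, and let $\bar P$ be $P$ with the columns for $X^1$ set to zero. Put $\hat Q=P'P/n$ and $B=\bar P(P'P)^{-1}P'$, so that $\tilde Y=U-BU$. Let $\mathsf w$ be the vector of local linear weights, normalized to sum to one, and let $u=\mathsf w/|\mathsf w|$. Write $\bar a=\bar P'\mathsf w$ and $a_1=(P-\bar P)'\mathsf w$, and let $e_0$ be the unit vector of the intercept.

The scalar and matrix Bernstein inequalities give, w.o.p.,
$$\max_i|u_i|\le CN^{-1/2},\qquad n|\mathsf w|^2=\frac{1+o(1)}{c_Kh},$$
and also
$$\|\hat Q-\mathrm{Id}\|\prec\sqrt{\kappa/n},\qquad|\bar a-e_0|\prec\sqrt{\kappa/N}.$$
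Here $1/c_K$ is twice the squared $L^2$ norm of the equivalent kernel at $x_0$. The last bound is obtained conditionally on the $X_i^1$. Furthermore, $|a_1|\le Ch^{-1/2}$, and both $|B_{ii}|$ and $\sum_jB_{ij}^2$ are at most $C\kappa/n$. We condition on covariates satisfying these bounds.

Put $g_i=u_i\tilde Y_i$. Then $\sum_ig_i=\mathsf c'U$ with $\mathsf c=u-B'u$. Since $\bar a'a_1=0$ and $\kappa/N=O(n^{-1/5})$,

$$|\mathsf c|^2=1-\frac{\bar a'\hat Q^{-1}\bar a+2\bar a'\hat Q^{-1}a_1}{n|\mathsf w|^2}=1-c_Kh+o(h). \tag{19}$$

Let $\Delta=N^{-1}+\kappa/n$. The bandwidth condition gives $\Delta\le hn^{-c}$. We have $\max_i|(BU)_i|\prec\sqrt{\kappa/n}$ and $\sum_iu_i^3U_i^3\prec N^{-1}$. Hence
$$\max_i|g_i|\prec N^{-1/2},\qquad\sum_ig_i\prec1,\qquad\sum_ig_i^3\prec\Delta,\qquad\sum_ig_i^4\prec\Delta.$$
The matrix of the Gaussian quadratic form $\sum_iu_i^2U_i(BU)_i$ has trace and Frobenius norm $O(\Delta)$. Thus $\sum_ig_i^2-\sum_iu_i^2U_i^2\prec\Delta$. Expanding $2\sum_i\log(1+\lambda g_i)$ on $|\lambda|\le n^\epsilon$ and using concavity gives
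$$\ell_O(0)-\Big(\sum_ig_i\Big)^2\Big/\sum_ig_i^2\prec\Delta.$$

Let $S=\mathsf c'U/|\mathsf c|$ and $D=\sum_iu_i^2(U_i-S\mathsf c_i/|\mathsf c|)^2$. Then $S\sim N(0,1)$ is independent of $D$. Also $ED=1+O(N^{-1})$, $Var(D)=O(N^{-1})$ and $D-\sum_iu_i^2U_i^2\prec N^{-1}$. Consequently $\ell_O(0)-|\mathsf c|^2S^2/D\prec\Delta$.

Let $F_1$ be the $\chi_1^2$ distribution function. Conditioning on $D$ and expanding to second order in $D-1$ yields
$$\Pr\{\ell_O(0)\le z^2|\mathbf X\}=F_1(z^2/|\mathsf c|^2)+O(n^\epsilon\Delta).$$
The result follows from (19) and $z^2F_1'(z^2)=z\phi(z)$. ∎

### A.5 Proof of Theorem 3.1

Put $\psi_0=\psi(Y,\eta(X))$, $\Psi(t|x)=E[\psi(Y,t)|X=x]$ and $a(x)=-\Psi'(\eta(x)|x)$. Then $\Omega=v(\eta)a$ and $e=v(\eta)\psi_0$. Assumptions 3 and 5 are used only through the following properties.

- (P1) $\psi$ is nonincreasing in $t$, and $|\psi(y,t)-\psi(y,t')|\le C(1+|t-t'|)$.
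- (P2) $E[\psi_0|X]=0$, $c\le E[\psi_0^2|X]\le C$, and all moments of $\psi_0$ are bounded.
- (P3) Within distance $c_0$ of $\eta(x)$, the function $\Psi(\cdot|x)$ has bounded Hölder norm of order $r$ and derivative at most $-c_0$. On the same set, $v$ is Lipschitz and lies between positive constants.

Suppress $x$ from the notation. For $|t-\eta|\le C\rho$ and all real $u$,

$$|\Psi(t+u)-\Psi(t)+au|\le C|u|(\rho+|u|),\qquad\Big|\Psi(t+u)-\sum_{i=0}^J\frac{\Psi^{(i)}(t)}{i!}u^i\Big|\le C|u|^r. \tag{20}$$

For small $u$ these follow from (P3), and for other $u$ from (P1). By monotonicity, $\psi(Y,\eta+u)-\psi_0$ has constant sign, so

$$E[\{\psi(Y,\eta+u)-\psi_0\}^2|X]\le C(1+|u|)|\Psi(\eta+u)|\le C(|u|+u^2). \tag{21}$$

We also need a moment bound. Suppose $|f(Y,X)|\le1+|\psi_0|$, the function $u(x)$ satisfies $\|u\|_\infty+\|u\|_2^2\le C/h'$, and $l\le n$ with $lh'\ge n^c$. Rosenthal's inequality, used as in Appendix A.2, gives

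$$\|(E_l-E)[fu]\|_{L^q}=O((lh')^{-1/2})\quad\text{for every }q. \tag{22}$$

*Step 1: the pilots.* Each cube has probability of order $n^{-1/2}$, and $\eta$ varies by $O(\rho^2)$ on it. For a cube with center $x_c$, the mean of $n^{1/2}I\{X\in\text{cube}\}\psi(Y,t)$ is at least $c\rho$ at $t=\eta(x_c)-\rho$, and at most $-c\rho$ at $t=\eta(x_c)+\rho$. By (22) with $h'=n^{-1/2}$, the sampling errors are $\prec n^{-1/4}$, whereas $\rho\ge n^{-1/8}$. Monotonicity gives $\|\tilde\eta-\eta\|_\infty\le2\rho$ w.o.p. By (11) and $h^s\le\rho$, also $\|g_0-\eta\|_\infty\le C\rho$.

Given such a first pilot, $\mathsf A=\tilde\omega\hat a$ satisfies the conditions of Lemma A.1 (ii) with $l=n_0$. From now on we condition on pilots for which these bounds and (12) hold.

*Step 2: decomposition of a step.* For bounded $f$ and $g\in\mathcal V$, define
$$\Gamma f=\hat H^{-1}E[\tilde\omega f(X)\Pi_X],\qquad\mathcal Eg=g-\Gamma(ag).$$
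Both operators are bounded in the supremum norm, and $\|\mathcal E\|_2\le C\rho$. By (11), $\|\mathcal E^{l_0}\|_\infty\le C\rho$ for $l_0=\lceil1/(2c_*)\rceil+1$.

By (7), $\mathcal N(g)=\bar{\mathcal N}(g)+\mathcal D(g)$, where
$$\bar{\mathcal N}(g)=g+\Gamma\Psi(g),\qquad\mathcal D(g)=\hat H^{-1}(E_{\rm new}-E)[\tilde\omega\psi(Y,g(X))\Pi_X].$$
The supremum norm on $\mathcal V$ is at most a constant times the maximum over a grid of $O(n^d)$ points. Applying (22) with large $q$ at these points shows that, for fixed $g$ and all $q$ and $\epsilon>0$,

$$\big\|\,\|\mathcal D(g)\|_\infty\big\|_{L^q}\le Cn^\epsilon\sigma_*(1+\|g-\eta\|_\infty). \tag{23}$$

Write $\xi_l=g_l-Eg_l$ and $\bar\xi_{l,j}=\bar g_{l,j}-Eg_l$. Then (9) becomes

$$g_{l+1}=\bar{\mathcal N}(Eg_l)+\mathcal E\sum_j\lambda_j\bar\xi_{l,j}+\sum_j\lambda_j\mathcal D(\bar g_{l,j})+W_l, \tag{24}$$

where $W_l=\Gamma\sum_j\lambda_j\{\Psi(\bar g_{l,j})-\Psi(Eg_l)+a\bar\xi_{l,j}\}$.

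Since $\gamma\le\epsilon_0/2$, we have $\sigma_*\le C\rho$. We claim that for each fixed $l$, and all $q$ and $\epsilon>0$,

$$\|Eg_l-\eta\|_\infty\le C\rho,\quad\big\|\,\|\xi_l\|_\infty\big\|_{L^q}\le Cn^\epsilon\sigma_*,\quad\big\|\,\|W_l\|_\infty\big\|_{L^q}\le Cn^\epsilon\rho\sigma_*. \tag{25}$$

The first two bounds hold at $l=0$, where $\xi_0=0$. At any level they imply the third by (20). Then (23) and (24) give the first two at the next level.

*Step 3: bias.* Fix $x$. We have $E\bar\xi_{l,j}(x)=0$. For $2\le i\le J$, the formula for moments in terms of cumulants shows that $E[\bar\xi_{l,j}(x)^i]$ is a polynomial in $1/j$, of degree at most $i-1$ and without constant term. The weights (8) annihilate these polynomials. The second part of (20) therefore gives $\|EW_l\|_\infty\le Cn^\epsilon\sigma_*^r$.

Put $b_l=Eg_l-g^*$ and $B_n=h^s+n^\epsilon\sigma_*^r$. We have the identity
$$\bar{\mathcal N}(g)-g^*=\mathcal E(g-g^*)+\Gamma\{a(\eta-g^*)\}+\Gamma\{\Psi(g)+a(g-\eta)\}.$$
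Taking expectations in (24) and using (20) gives
$$\|b_{l+1}-\mathcal Eb_l\|_\infty\le C\rho\|b_l\|_\infty+CB_n.$$
Iterating $l_0$ times yields $\|b_{l+l_0}\|_\infty\le C\rho\|b_l\|_\infty+CB_n$. Since $L\ge l_0\lceil s/c_*\rceil$ and $\rho^{s/c_*}=n^{-s}\le h^s$, we get $\|b_L\|_\infty\le CB_n$. Hence $|EZ-\theta|\le CB_n$.

*Step 4: fluctuations.* Center (24) and substitute it into itself. This expresses $Z-EZ=\vartheta(\xi_L)$ as the leading term

$$\sum_j\lambda_j(E_{\rm last}-E)[\tilde\omega\hat w\,\psi(Y,\bar g_{L-1,j}(X))] \tag{26}$$

plus a fixed finite linear combination of terms $\vartheta(\mathcal E^i(W_l-EW_l))$ with $i\ge0$ and $\vartheta(\mathcal E^i\mathcal D(g))$ with $i\ge1$. Here $E_{\rm last}$ averages over the last subsample, and each argument $g$ is independent of the subsample used by $\mathcal D$ and is held fixed in the centering.

Terms of the first kind are $O(n^\epsilon\rho\sigma_*)$ in $L^2$ by (25). A term of the second kind equals $(E_{\rm new}-E)[\tilde\omega u\,\psi(Y,g(X))]$, where $u=\hat H^{-1}(\mathcal E^*)^iu_0$ and $\mathcal E^*$ is the adjoint. As $\|u\|_2\le C\rho h^{-1/2}$, this term is also $O(n^\epsilon\rho\sigma_*)$ in $L^2$.

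For fixed $g$ with $\|g-\eta\|_\infty=t$, (13) and (21) give
$$E[\{\tilde\omega\hat w\,\psi(Y,g(X))-\zeta\}^2]\le Ch^{-1}(t+t^2+\rho^2+h).$$
Apply this to (26), using (25) and $\sum_j\lambda_j=1$. Altogether, $Z-EZ-E_{\rm last}\zeta$ is $O(n^{-c}\sigma_*)$ in $L^2$.

By (22) and (25), the same difference is $O(n^\epsilon\sigma_*)$ in every $L^q$, for every $\epsilon>0$. By interpolation, it is $o(\sigma_*)$ in every $L^q$. The last subsample has size $\nu(1-o(1))$. Thus $\|E_{\rm last}\zeta\|_{L^q}=O(\sigma_*)$ by (22), and $\|E_{\rm last}\zeta-E_\nu\zeta\|_{L^2}=o(\sigma_*)$. This proves (14).

Finally, $N\ge n^{\epsilon_0}$ and $\gamma r<\epsilon_0(r-1-A)$. For small $\epsilon$, therefore,
$$NB_n^2\le C\{Nh^{2s}+n^{2\epsilon+\gamma r}N^{1-r}\}\le C\{nh^{2s+1}+N^{-A}\}.$$
Lemma A.2 completes the proof. ∎

### A.6 Proof of Theorem 4.1

The score $\tau-I\{y\le t\}$ is bounded and nonincreasing in $t$, which gives (P1). At $t=\eta(X)$ it has conditional mean zero and variance $\tau(1-\tau)$, which gives (P2). Since $\Psi(t|x)=\tau-F_U(t-\eta(x)|x)$ and $v=1$, Assumption 6 gives (P3). The proof in Appendix A.5 therefore applies. ∎
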